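# Reaching the Optimal Reward in Infinite-Armed Mortal Bandits without Knowing the Arm Distribution

Claude

*Autonomous unpublished manuscript*

**Theorem 1** (Freedman's inequality)**.** *Let $D_1,D_2,\dots$ be martingale differences with $|D_i|\le c$ and conditional variances $v_i$. Let $0<\gamma\le 1/c$ and $z>0$. Then, with probability at least $1-e^{-z}$, for all $k$ simultaneously,*

$$\sum_{i\le k}D_i\le\gamma\sum_{i\le k}v_i+\frac z\gamma .\quad[1]$$

We use this inequality to strengthen the main theorem on mortal bandits of Chakrabarti, Kumar, Radlinski and Upfal [2, Theorem 2 of the supplement]. Their theorem needs noiseless rewards and a known arm distribution, and it gives no rate of convergence. We remove both assumptions and, for lifetimes of finite variance, determine the worst-case rate in the horizon up to logarithmic factors.

There are infinitely many arms. Each has a hidden payoff $X\in[0,1]$ and a hidden lifetime $\ell\in\{1,2,\dots\}$, and it expires after $\ell$ pulls (*budgeted death*). The pairs $(X,\ell)$ are i.i.d. with $E[\ell]=L<\infty$, and $X$ and $\ell$ may be dependent. In the *deterministic* case the rewards $r_1,r_2,\dots$ of an arm all equal $X$. In the *stochastic* case they are, given $(X,\ell)$, independent Bernoulli variables with mean $X$. At each step an algorithm pulls one unexpired arm, sees the reward, and sees whether the arm has expired.

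A *rule* is a stopping time $\tau\ge1$ of the rewards of one arm, possibly infinite. It makes $T_\tau=\min(\tau,\ell)$ pulls. Define

$$\mu^*=\sup_\tau\frac{E[XT_\tau]}{E[T_\tau]},\qquad Z_\lambda(\tau)=E\sum_{n\le T_\tau}(r_n-\lambda)=E[(X-\lambda)T_\tau].$$

Since $1\le E[T_\tau]\le L$, we have $\sup_\tau Z_{\mu^*}(\tau)=0$. In the deterministic case, $Z_\lambda$ is maximized by keeping an arm exactly when $X>\lambda$. So if $X$ and $\ell$ are also independent, $\mu^*$ is the optimal value $\max_\mu\Gamma(\mu)$ of [2].

Call the lifetimes *light-tailed* if $E[(\ell-y)^+]\le Le^{-y/L}$ for all $y\ge0$. Constant and geometric lifetimes are light-tailed.

**Theorem 2.** *Consider either reward case. Let $\bar\mu(t)$ be the largest expected mean reward over $t$ steps of any algorithm that knows the law of $(X,\ell)$. There is an algorithm* Learn, *which is told only the reward case and uses polynomially many arithmetic operations in $t$, whose expected mean reward* Learn*(t) satisfies the following for an absolute constant $C$.*

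*(1) $\bar\mu(t)\le\mu^*$ for every $t$.*

*(2) $\lim_{t\to\infty}\mathrm{Learn}(t)=\lim_{t\to\infty}\bar\mu(t)=\mu^*$.*

*(3) For every $t$, $\mu^*-\mathrm{Learn}(t)\le C\,E[\ell^2]\,t^{-1/2}\log^5(2t)$. If the lifetimes are light-tailed, then*

$$\mu^*-\mathrm{Learn}(t)\le C\sqrt{L/t}\,\log^5(2t).$$

*(4) Fix any lifetime law with mean $L\ge3$, any $t\ge L$, and any algorithm, which may know both. There is a payoff distribution, with $X$ independent of $\ell$, for which the algorithm's expected mean reward is at most $\mu^*-10^{-6}\sqrt{L/t}$.*

For light-tailed lifetimes and $t\ge L\ge3$, the worst-case cost of ignorance is therefore $\sqrt{L/t}$ per step up to logarithms, with or without noise.

The algorithm DetOpt of [2] must be given $\mu^*$. In the stochastic case, [2] gives upper and lower bounds that need not meet, even for a known distribution. The value $\mu^*$ is the Gittins index of a fresh arm, and part (1) is a standard argument [3, 4]. The contribution here is parts (2)–(4), chiefly in the stochastic case.

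Later work on mortal bandits [5] treats finite pools of arms. Neely [6] and Boursier et al. [7] learn a reward rate at speed $t^{-1/2}$ when each task's type is revealed before the decision, which is close to our deterministic case. Cesa-Bianchi et al. [8] treat hidden values under a related ratio objective, with different feedback, and obtain rate $N^{-1/3}$ over $N$ tasks. One can also view the stochastic problem as a Markov decision process. With constant lifetime $L$, it has order $L^2$ states and bias span up to order $L$. The minimax bound for general processes [9] then gives $L^{3/2}/\sqrt t$ per step, a factor $L$ above (3) when logarithms are ignored.

*Proof.* We prove (1), then define Learn and prove (2) and (3), and finally prove (4). The inner routine of Learn is constructed in Lemmas 3–6.

Number the arms in order of first pull. Fix the algorithm's random bits and all arms except arm $i$. This decides whether arm $i$ is pulled within $t$ steps. If it is, let $\tau$ be the number of pulls it would receive if it never expired. Then $\tau$ is a rule, and the arm actually receives $T_\tau$ pulls. Let $K$ be the number of distinct arms pulled. Summing over $i$ gives, for every $\lambda$,

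$$E[\text{total reward}]-\lambda t\le E[K]\,\sup_\tau Z_\lambda(\tau).\tag{A}$$

Taking $\lambda=\mu^*$ proves (1).

Learn runs in epochs of lengths $t_0,2t_0,4t_0,\dots$, where $t_0$ is a large absolute constant. It discards all arms and data between epochs. While we analyze one epoch, and in Lemmas 3–6, $t\ge t_0$ is the epoch length and

$$\Lambda=10\ln t,\qquad \xi=e^{-\Lambda}=t^{-10}.$$

Constants in $O(\cdot)$ are absolute. For an integer $1\le H\le t$, let $\mu_H$ be defined like $\mu^*$ but over rules $\tau\le H$. Truncating a rule at $H$ loses at most $(\ell-H)^+$ reward and does not increase its duration. Since $E[T_\tau]\ge1$,

$$\mu_H\ge\mu^*-E[(\ell-H)^+].$$

Lemma 6 provides a routine Trial$(\lambda)$, for $\lambda\in[0,1]$, that plays fresh arms one after another, each at most $H$ times. After any number of arms, let $R$ be its total reward, $T$ its total number of pulls, and $N_n$ the number of its arms pulled at least $n$ times. For an absolute constant $C_0\ge1$, put

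$$B=C_0\Lambda^3\sum_{n\le H}\sqrt{N_n+\Lambda^4}.$$

With probability at least $1-t^{-2}$, after each of the first $t$ arms,

$$R\le\mu_HT+B,\qquad\text{and}\qquad R\ge\lambda T-B\ \text{ if }\lambda\le\mu_H.\tag{B}$$

An epoch searches over the price $\lambda$, in the spirit of fractional programming [10], until its time runs out.

1. Pull $\lceil\log_2t\rceil$ fresh arms until they expire, and let $H_0$ be the sum of their lifetimes. Set $H=\max(H_0,\lceil\sqrt t/\Lambda\rceil)$ and $U=\epsilon=1$.
2. Start a new Trial$(\lambda)$ with $\lambda=\max(U-\epsilon,0)$. After each arm, check two conditions. If $\lambda T-R>B$, the trial *fails* and we set $U=\lambda$. Otherwise, if $\epsilon T\ge B$, the trial *passes* and we halve $\epsilon$. In either event, repeat step 2.

If step 2 is reached, then $H\le t$. There are at most $t$ trials, so (B) holds in all of them with probability at least $1-1/t$. Assume that it does.

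A failure implies $\lambda>\mu_H$. It therefore lowers $U$ by exactly $\epsilon$ and preserves $U\ge\mu_H$. A pass implies

$$\mu_HT\ge R-B\ge\lambda T-2B\ge(U-3\epsilon)T,$$

so $U-\mu_H\le6\epsilon$ after the halving. Hence there are at most six failures for each value of $\epsilon$. A pass also requires $\epsilon\ge1/t$, so there are $O(\Lambda)$ trials in all.

Before the last arm of a trial, neither stopping condition has been met. As $\mu_H\le U\le\lambda+\epsilon$, at that moment

$$\mu_HT-R\le(\lambda T-R)+\epsilon T\le2B.$$

The last arm, finished or not, adds at most $H$.

Now let $N_n$ count the arms of all trials in the epoch. We have $\sum_nN_n\le t$, $E[N_n]\le tP(\ell\ge n)$ and $E[H]\le L\Lambda+\sqrt t/\Lambda+1$. Step 1 loses at most $H_0$. So over any initial segment of the epoch, the expected shortfall from $\mu^*$ per step totals at most

$$O\Big(tE[(\ell-H)^+]+\Lambda^4E\sum_{n\le H}\sqrt{N_n}+\Lambda^5\sqrt t+L\Lambda^7\Big),\tag{C}$$

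where $\ell$ is independent of $H$. We bound (C) in three cases.

*Finite mean.* We have $E[(\ell-H)^+]\le E[(\ell-\sqrt t/\Lambda)^+]\to0$ and $E\sum_{n\le H}\sqrt{N_n}\le\sqrt{tE[H]}$. Thus (C) is $o(t)$.

*Finite second moment.* Since $(\ell-y)^+\le\ell^2/y$, the first term is at most $\Lambda\sqrt t\,E[\ell^2]$. By Cauchy–Schwarz,

$$E\sum_{n\le t}\sqrt{N_n}\le\Big(t\sum_{n\le t}\frac1n\sum_{n\le t}nP(\ell\ge n)\Big)^{1/2}\le\sqrt{t\Lambda E[\ell^2]}.$$

Thus (C) is $O(E[\ell^2]\Lambda^5\sqrt t)$.

*Light tails.* Taylor's formula gives

$$E[e^{-\ell/L}]=1-\frac{E[\ell]}L+\frac1{L^2}\int_0^\infty e^{-y/L}E[(\ell-y)^+]\,dy\le\frac12 .$$

Hence $tE[(\ell-H)^+]\le tL\,E[e^{-H_0/L}]\le L$. Let $n_0=\lceil L\Lambda\rceil$. Then $\sum_{n\le n_0}\sqrt{N_n}\le\sqrt{n_0t}$, and

$$E\sum_{n>n_0}\sqrt{N_n}\le E\sum_{n>n_0}N_n\le tE[(\ell-n_0)^+]\le L.$$

So (C) is $O(\Lambda^5\sqrt{Lt}+L\Lambda^7)$. The shortfall is also at most $t$, and $\min(t,L\Lambda^7)\le\Lambda^{7/2}\sqrt{Lt}$. It is therefore $O(\Lambda^5\sqrt{Lt})$.

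Summing over the geometrically growing epochs, and using (1), proves (2) and (3).

For (4), let $\delta=\sqrt{L/t}/400$ and $\rho_\pm=(1\pm\delta)/(2L+2)$. Let $F_\pm$ give the payoffs $1,\frac12,0$ the probabilities $\rho_\pm,\frac12,\frac12-\rho_\pm$. Under $F_\pm$, every rule satisfies

$$Z_{1/2}(\tau)\le\tfrac12\big(\rho_\pm L-(\tfrac12-\rho_\pm)\big)=\pm\delta/4 .$$

Equality holds for any rule that keeps payoff-1 arms until they expire and drops payoff-0 arms after one pull. We use two such rules. The rule $\tau_+$ quits at the first reward below 1. The rule $\tau_-$ quits if the first reward is 0, and otherwise never quits. Let $a_\pm$ be the expected duration of $\tau_\pm$ under $F_\pm$. The optimal values then satisfy

$$\mu^*_\pm\ge\frac12\pm\frac{\delta}{4a_\pm}.$$

Payoffs 0 and 1 contribute $\frac12+\rho_\pm(L-1)$ to $a_\pm$, and these two numbers differ by at most $\delta$. On a payoff-$\frac12$ arm, $\tau_+$ makes at most two pulls on average, and $\tau_-$ makes on average at least $\frac14\sum_{n\ge3}P(\ell\ge n)\ge\frac14$ more. Hence $a_+\le3$ and $a_-\ge a_++\frac18-\delta\ge a_++\frac1{10}$. It follows that $1/a_+-1/a_-\ge1/100$.

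By (A) with $\lambda=\frac12$, the expected total shortfalls under $F_+$ and $F_-$ sum to at least

$$\frac\delta4\Big(\frac t{100}-\big(E_+[K]-E_-[K]\big)\Big).$$

The variable $K\in[0,t]$ depends only on the first $t$ arms and the random bits. Moreover,

$$\mathrm{KL}(F_+\|F_-)\le(\rho_+-\rho_-)^2\Big(\frac1{\rho_-}+\frac1{1/2-\rho_-}\Big)\le\frac{4\delta^2}{L+1}.$$

Pinsker's inequality gives $E_+[K]-E_-[K]\le t\sqrt{2t\delta^2/L}\le t/200$. So one of the two shortfalls is at least $\delta t/1600\ge10^{-6}\sqrt{Lt}$, which proves (4). □

Lemmas 3–5 concern the stochastic case, with $\lambda\in[0,1]$ and $H\le t$ fixed. Put

$$\sigma^2=\lambda(1-\lambda),\qquad h_m=\sigma\sqrt{\Lambda/m}+\Lambda/m.$$

An arm is in *state* $(m,s)$ after $m$ pulls with total reward $s$. For $m\ge1$, the state is *high* if $s/m>\lambda+2h_m$ and *low* if $s/m<\lambda-2h_m$. All other states, including $(0,0)$, are *middle*.

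A *band rule* is a rule $\tau\le H$ with two properties. On reaching a high state it *commits*: it continues to $H$ pulls, whatever the later rewards. On reaching a low state without having committed, it quits.

**Lemma 3.** *If $\lambda\le\mu_H$, then some band rule has $Z_\lambda(\tau)\ge-2H^2\xi$.*

*Proof.* Let $s$ be binomial with parameters $m$ and $x$. By Bernstein's inequality, with probability at least $1-2\xi$,

$$\Big|\frac sm-x\Big|\le\sqrt{\frac{2x(1-x)\Lambda}m}+\frac{2\Lambda}{3m}\le\frac{|x-\lambda|}2+2h_m.\tag{D}$$

The second step uses $x(1-x)\le\sigma^2+|x-\lambda|$ and $\sqrt{2|x-\lambda|\Lambda/m}\le|x-\lambda|/2+\Lambda/m$. Under (D), a high state implies $x>\lambda$ and a low state implies $x<\lambda$.

There are finitely many rules $\tau\le H$, so one of them has $Z_\lambda(\tau)\ge0$. Modify it at the first non-middle state it reaches: commit if that state is high, and quit if it is low. If (D) holds with $x=X$ for all $m\le H$, the change does not decrease $(X-\lambda)T_\tau$. The remaining event has probability at most $2H\xi$, and on it the decrease is at most $H$. □

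The *anchor* of a pull is the high state at which the rule committed, if it has committed. Otherwise it is the state just before the pull. An anchor is a middle state or is one pull away from a middle state. Since $mh_m$ is increasing and at least 1, every anchor with $m\ge1$ has $|s/m-\lambda|\le3h_m$.

Let $A_j$ be the set of states satisfying this inequality with $2^j\le m<2^{j+1}$ and $m<H$, and add $(0,0)$ to $A_0$. There are $O(\Lambda)$ nonempty sets $A_j$, with at most $t^2$ states in total. For $u=(m,s)$, write

$$f_u(x)=\binom ms x^s(1-x)^{m-s}.$$

The next lemma shows that each $A_j$ needs only $O(\log t)$ parameters, however many states it contains. This is what gives the correct dependence on $L$. Polynomial approximation of likelihoods is a familiar device in mixture estimation [11].

**Lemma 4.** *Let $d=\lceil15000\Lambda\rceil$. For each $j$ there are explicit points $x_1,\dots,x_d\in[0,1]$ and a map $c:[0,1]\to\mathbb R^d$ with $\|c(x)\|^2\le2$ such that the vectors $\phi_u=(f_u(x_1),\dots,f_u(x_d))$ satisfy*

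$$|f_u(x)-\langle\phi_u,c(x)\rangle|\le2\xi\qquad\text{for all }u\in A_j,\ x\in[0,1].$$

*Proof.* Let $M=2^j$, $h=h_M$ and $J=[\lambda-10h,\lambda+10h]\cap[0,1]$. Note that $J=[0,1]$ when $j=0$. For $x\notin J$, set $c(x)=0$. Since $h_m\le h$, each $(m,s)\in A_j$ then has

$$|s/m-x|\ge|x-\lambda|-3h_m>|x-\lambda|/2+2h_m.$$

So $f_u(x)\le2\xi$ by (D).

Let $x_1,\dots,x_d$ be the Chebyshev nodes of $J$, and for $x\in J$ let $c_i(x)$ be the Lagrange basis polynomials. Let $Q_k$ be the Chebyshev polynomials rescaled to $J$. Their discrete orthogonality gives $c_i(x)=\frac1d\big(1+2\sum_{k=1}^{d-1}Q_k(x_i)Q_k(x)\big)$, and hence

$$\|c(x)\|^2=\frac1d\Big(1+2\sum_{k=1}^{d-1}Q_k(x)^2\Big)\le2.$$

It remains to bound the interpolation error. For complex $z$, the binomial theorem gives $|f_u(z)|\le(|z|+|1-z|)^m$. Also,

$$|z|+|1-z|\le1+2|z-\lambda|,\qquad |z|+|1-z|\le1+\frac{|z-\lambda|^2}{2\sigma^2}\quad(\sigma>0).$$

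The second inequality follows by adding $|z|\le(|z|^2+\lambda^2)/(2\lambda)$ and its analogue for $1-z$ and $1-\lambda$.

Let $|z-\lambda|\le50h$, and recall that $m<2M$. If $\sigma^2\le\Lambda/M$, then $h\le2\Lambda/M$ and the first inequality gives $|f_u(z)|\le e^{400\Lambda}$. Otherwise $h\le2\sigma\sqrt{\Lambda/M}$, and the second gives $|f_u(z)|\le e^{10^4\Lambda}$.

By Cauchy's estimate, $|f_u^{(d)}|/d!\le e^{10^4\Lambda}(40h)^{-d}$ on $J$. Since $J$ has length at most $20h$, the Lagrange remainder is at most $e^{10^4\Lambda}2^{-d}\le\xi$. □

Let $\tau$ be a band rule, $u=(m,s)$ a state, and $n\le H$. Let $w_\tau(u,n)$ be the fraction of the $\binom ms$ reward strings leading to $u$ on which $\tau$, absent expiry, makes an $n$-th pull anchored at $u$. It is zero for $n\le m$. A pull has only one anchor, so

$$\sum_uw_\tau(u,n)f_u(x)\le1\qquad\text{for all }x\in[0,1].\tag{E}$$

For $b\in\{0,1\}$, define

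$$p(u,n,b)=E\big[f_u(X)X^b(1-X)^{1-b}\mathbf 1\{\ell\ge n\}\big].$$

The probability that $\tau$ makes an $n$-th pull, with anchor $u$ and reward $b$, is $w_\tau(u,n)p(u,n,b)$. Therefore

$$Z_\lambda(\tau)=\sum_{u,n,b}(b-\lambda)\,w_\tau(u,n)\,p(u,n,b).\tag{F}$$

We estimate $p$ by a separate regression for each triple $(j,n,b)$. Fix a triple, drop it from the notation, and let $u$ range over $A_j$. By Lemma 4,

$$|p(u)-\langle\phi_u,\theta\rangle|\le2\xi,\quad\text{where }\theta=E\big[c(X)X^b(1-X)^{1-b}\mathbf 1\{\ell\ge n\}\big]\text{ and }\|\theta\|\le\sqrt2.$$

Suppose that arm $i$ is played with a band rule $\tau_i$ chosen from the past. Write $w_i(u)=w_{\tau_i}(u,n)$. Let $y_i(u)$ indicate that arm $i$ has an $n$-th pull with anchor $u$ and reward $b$. Let $\beta=C_1\Lambda\ge d$ for a large absolute constant $C_1$, and write $\|v\|_V^2=v^\top Vv$. Define recursively

$$V_k=I+\sum_{i<k}\sum_u\frac{w_i(u)\phi_u\phi_u^\top}{q_i(u)},\qquad \hat\theta_k=V_k^{-1}\sum_{i<k}\sum_u\frac{y_i(u)\phi_u}{q_i(u)},$$

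$$\hat p_k(u)=\langle\phi_u,\hat\theta_k\rangle,\qquad e_k(u)=\beta\|\phi_u\|_{V_k^{-1}}+2\xi,\qquad q_k(u)=\hat p_k(u)^++e_k(u).$$

Weighting by both variance and uncertainty follows Zhou and Gu [12], and the determinant argument below is standard for linear bandits [13]. We prove the version that we need.

**Lemma 5.** *Fix $(j,n,b)$. With probability at least $1-\xi$, for all $k\le t$ we have $|\hat p_k(u)-p(u)|\le e_k(u)$ for every $u\in A_j$, and*

$$\sum_{i\le k}\sum_uw_i(u)e_i(u)=O\big(\Lambda^2\sqrt P+\Lambda^4\big),\qquad\text{where }P=\sum_{i\le k}\sum_uw_i(u)p(u).$$

*Proof.* Let $G_k=\sum_{i<k}\sum_u\phi_u\big(y_i(u)-w_i(u)p(u)\big)/q_i(u)$. Since $q_i\ge2\xi$ and $\|\phi_u\|^2\le d\le t$, both $\|G_k\|$ and the operator norm of $V_k$ are at most $t^{15}$ for $k\le t+1$. Take a $t^{-15}$-net of the Euclidean unit ball with $e^{O(\Lambda^2)}$ points. For $v$ in the net, put

$$D_i=\langle v,G_{i+1}-G_i\rangle\,\mathbf 1\big\{\|v\|_{V_{i+1}}\le2\text{ and }p\le q_i\text{ on }A_j\big\}.$$

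The indicator is determined before arm $i$ is played, so the $D_i$ are martingale differences. When the indicator is 1,

$$\frac{|\langle v,\phi_u\rangle|}{q_i(u)}\le\frac{\|v\|_{V_i}\|\phi_u\|_{V_i^{-1}}}{q_i(u)}\le\frac2\beta .$$

At most one $y_i(u)$ is nonzero. Hence $|D_i|\le4/\beta$, and when the indicator is 1 the conditional variance of $D_i$ is at most

$$\sum_u\frac{w_i(u)p(u)\langle v,\phi_u\rangle^2}{q_i(u)^2}\le\|v\|_{V_{i+1}}^2-\|v\|_{V_i}^2 .$$

The variances therefore sum to at most 4. Apply Theorem 1 with $\gamma=\beta/16$ and $z=\beta^2/64$. If $C_1$ is large enough, then with probability at least $1-\xi$ every partial sum of the $D_i$ is at most $\beta/2$, for every point of the net. Assume this event.

We show by induction on $k$ that $\|\hat\theta_k-\theta\|_{V_k}\le\beta$. This bound implies $|\hat p_k-p|\le e_k$, and hence $p\le q_k\le p+2e_k$. We have

$$V_k(\hat\theta_k-\theta)=G_k+\sum_{i<k}\sum_u\frac{w_i(u)\big(p(u)-\langle\phi_u,\theta\rangle\big)}{q_i(u)}\phi_u-\theta .$$

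Take the inner product with any $v$ satisfying $\|v\|_{V_k}=1$, so that $\|v\|\le1$. The nearest point of the net has $V_k$-norm at most 2. By the induction hypothesis, its indicators equal 1 for all $i<k$. So the first term contributes at most $\beta/2+1$. By Cauchy–Schwarz, the second contributes at most $\sqrt{2\xi t^3}\le1$. The third contributes at most $\sqrt2$. The total is at most $\beta$, which completes the induction.

For the second claim, let $\alpha_i=\sum_uw_i(u)\|\phi_u\|^2_{V_i^{-1}}/q_i(u)$. Since $q_i(u)\ge\beta\|\phi_u\|_{V_i^{-1}}$ and $V_i\succeq I$, inequality (E) gives

$$\alpha_i\le\frac1\beta\sum_uw_i(u)\|\phi_u\|_1\le\frac d\beta\le1 .$$

Also $\det V_{i+1}\ge(1+\alpha_i)\det V_i$, so $\sum_{i\le k}\alpha_i\le2\ln\det V_{k+1}\le3d\Lambda$. Let $W=\sum_{i\le k}\sum_uw_i(u)e_i(u)$. By Cauchy–Schwarz and $q_i\le p+2e_i$,

$$W\le1+\beta\sqrt{3d\Lambda\,(P+2W)}.$$

As $\beta^2d\Lambda=O(\Lambda^4)$, solving for $W$ gives the claim. □

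**Lemma 6.** *In either reward case, for every $\lambda\in[0,1]$ and $H\le t$, there is a routine* Trial*(λ) for which (B) holds after each of the first $t$ arms with probability at least $1-t^{-2}$. It uses no knowledge of the law of $(X,\ell)$ and takes polynomially many operations in $t$.*

*Proof.* In the deterministic case, pull each arm once, and continue up to $H$ pulls exactly when $X>\lambda$. This rule maximizes $Z_\lambda$ among rules $\tau\le H$.

In the stochastic case, play arm $k$ with a band rule $\tau_k$ that maximizes

$$\hat Z_k(\tau)=\sum_{u,n,b}w_\tau(u,n)\big[(b-\lambda)\hat p_k(u,n,b)+e_k(u,n,b)\big].$$

Each reward string at which the rule pulls or commits contributes an amount that depends only on its state. A maximizer is therefore found by backward induction over the $O(H^2)$ states.

We first compare realized and expected rewards, in both cases. Let $T_i$ be the number of pulls of arm $i$. Let $\Pi_n$ be the sum, over the arms played so far, of the conditional probability given the past that $T_i\ge n$. Theorem 1 with $\gamma=\frac12$ and $z=\Lambda$ gives

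$$\Pi_n\le2N_n+4\Lambda .$$

For $\mu\in\{\lambda,\mu_H\}$, the variables $(r_n-\mu)\mathbf 1\{T_i\ge n\}$ lie in an interval of length 1, and their conditional variances sum to at most $\Pi_n$. Apply Theorem 1 to their centered versions, with both signs, $z=\Lambda$, and every $\gamma\in\{1,\frac12,\dots,\frac1t\}$. Then choose $\gamma=1/\lceil\sqrt{N_n+1}\rceil$ and sum over $n$. After any $k\le t$ arms,

$$\Big|R-\mu T-\sum_{i\le k}Z_\mu(\tau_i)\Big|=O\Big(\Lambda\sum_{n\le H}\sqrt{N_n+1}\Big).\tag{G}$$

These events, together with those of Lemma 5 for all triples, fail with total probability at most $7t^2\xi\le t^{-2}$. Assume that they all hold.

Since $Z_{\mu_H}(\tau_i)\le0$, the first inequality in (B) follows from (G). Now let $\lambda\le\mu_H$. In the deterministic case $Z_\lambda(\tau_i)\ge0$, and the second inequality also follows from (G).

In the stochastic case, (F) and Lemma 5 show that every band rule satisfies

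$$Z_\lambda(\tau)\le\hat Z_i(\tau)\le Z_\lambda(\tau)+2\sum_{u,n,b}w_\tau(u,n)e_i(u,n,b).$$

Comparing $\tau_i$ with the rule of Lemma 3 gives

$$Z_\lambda(\tau_i)\ge-2H^2\xi-2\sum_{u,n,b}w_{\tau_i}(u,n)e_i(u,n,b).$$

For each $n$ there are $O(\Lambda)$ triples $(j,n,b)$, and their quantities $P$ in Lemma 5 add up to $\Pi_n$. By Lemma 5 and Cauchy–Schwarz,

$$-\sum_{i\le k}Z_\lambda(\tau_i)\le O\Big(\sum_{n\le H}\big(\Lambda^{5/2}\sqrt{\Pi_n}+\Lambda^5\big)\Big)=O\Big(\Lambda^3\sum_{n\le H}\sqrt{N_n+\Lambda^4}\Big).$$

Together with (G), this proves (B) when $C_0$ is large enough. □

**Corollary 7.** *Consider timed death with infinitely many arms: after each step every arm, pulled or not, dies independently with probability $1/L$. Then Theorem 2 holds, including the light-tailed bound, with $\ell$ geometric of mean $L$ and independent of $X$.*

*Proof.* Learn never returns to an arm. Its observations therefore have the same law as under budgeted death with geometric lifetimes, so its guarantees carry over. Conversely, an algorithm that knows $L$ can simulate timed death under budgeted death, by tossing its own coins to discard idle arms. So (1) and (4) also carry over. This comparison of the two models follows [2, Lemma 3 of the supplement]. □

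When $E[\ell^2]<\infty$, the $t^{-1/2}$ loss in (4) comes from not knowing the distribution. An informed algorithm can repeat a near-optimal rule $\tau$. By Lorden's bound [14], its last arm overshoots the horizon by at most $E[T_\tau^2]/E[T_\tau]$ pulls in expectation, so Wald's identity gives $\bar\mu(t)\ge\mu^*-E[\ell^2]/t$. We have not optimized the constants, and we do not know whether the logarithmic factor in (3) can be removed.

## References

[1] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.

[2] D. Chakrabarti, R. Kumar, F. Radlinski and E. Upfal. Mortal multi-armed bandits. *NIPS*, 2008, with supplementary proofs.

[3] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2, 1992.

[4] J. S. Banks and R. K. Sundaram. Denumerable-armed bandits. *Econometrica* 60, 1992.

[5] S. Tracà, C. Rudin and W. Yan. Reducing exploration of dying arms in mortal bandits. *UAI*, 2019.

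[6] M. J. Neely. Fast learning for renewal optimization in online task scheduling. arXiv:2007.09532, 2020.

[7] E. Boursier, T. Garrec, V. Perchet and M. Scarsini. Making the most of your day: online learning for optimal allocation of time. *NeurIPS*, 2021.

[8] N. Cesa-Bianchi, T. Cesari, Y. Mansour and V. Perchet. ROI maximization in stochastic online decision-making. *NeurIPS*, 2021.

[9] V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

[10] W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13, 1967.

[11] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* 29, 2001.

[12] D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507, 2022.

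[13] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[14] G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics* 41, 1970.
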